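# The Limits of All Formulations for the Network Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network pricing problem is usually solved by choosing a single-level formulation and passing it to a branch-and-bound solver. We determine how good a bound this approach can guarantee, over all formulations in which the demands appear only in the objective. For networks with $m$ tolled arcs, a compact mixed-integer linear formulation has a root gap of $O(m\log m)$. We prove, without any complexity assumption, that this is essentially optimal: on explicit networks, a gap of $m^{1-\varepsilon}$ survives every formulation of size $2^{m^\delta}$ and every search tree with $2^{m^\delta}$ leaves, where $\delta>0$ is an absolute constant. The formulation may use arbitrary auxiliary variables and semidefinite constraints. The tree may depend on the demands, branch on integer or continuous variables, and apply $m^\delta$ levels of the moment hierarchy at every node. For polynomially bounded data, the corresponding bounds are $O(\log m)$ and $(\log m)^{1-\varepsilon}$.

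## 1 Introduction

In the network pricing problem (NPP), a leader owns some arcs of a network and puts a toll on each of them. Each follower then travels along a cheapest path from an origin to a destination, and the leader collects the tolls on that path. Since a high toll can drive followers away, maximizing the revenue is a bilevel program. Exact methods rewrite it as a single-level program and solve it by branch-and-bound. This can be done in many ways, and one would like to know what the best possible way achieves.

### 1.1 Related Literature

The NPP is due to Labbé et al. [17], and its standard multi-commodity formulation to Brotcorne et al. [5]. Later work added path variables, tighter constants and valid inequalities [6, 9]. Bui et al. [7] organized the models into a catalog of twelve formulations, with preprocessing and hybrids, and compared them experimentally. Of their 200 instances, 92 were solved by none of the models within the time limit.

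For one commodity, Roch et al. [21] showed that the classical revenue bound of [17] has a logarithmic worst-case gap. For several commodities with arbitrary demands, Briest et al. [4] proved hardness of approximation within some power of the number of tolled arcs, under a complexity assumption.

Unconditional lower bounds for other problems come in three kinds. The first concerns all linear [11, 16] or semidefinite [18] relaxations, without branching. Exponential-type bounds for approximate semidefinite relaxations were obtained recently by Kothari and Lin [15] and by Pelleriti [19]. The second concerns the number of integer variables in a mixed-integer formulation [14, 22]. The third concerns all search trees for one given formulation [8, 10].

These results do not bound the trees of all formulations. One fixed tree gives an extended formulation by Balas's theorem [1], but a solver builds a new tree for each objective. The difference matters: each inequality used in the exponential bound of [11] has a tree of linear size, obtained by branching on its variables one at a time.

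### 1.2 Contribution and Paper Organization

Our main result, Theorem 4, treats all formulations and all search trees together. It shows that a gap of $m^{1-\varepsilon}$ remains until the formulation, the tree or the node relaxations become weakly exponential in size. Theorem 5 gives a nearly matching upper bound with no branching. For polynomially bounded data, the two theorems show that the classical bound of [17] is already close to the best possible in the worst case.

The proof constructs a signed measure on the feasible points of the formulation. The relaxations cannot distinguish it from a probability measure, yet its expected revenue is far above the optimum. It keeps both properties when it is conditioned on any set in a fixed family. We choose the family so that every small tree has a leaf containing one of its members.

Section 2 defines the model, states the main theorem and proves the upper bound. Section 3 builds a system of constraints that looks satisfiable to polynomials of low degree. Section 4 constructs the signed measure, and Section 5 applies it to search trees. Section 6 describes the networks and completes the proof.

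## 2 The Network Pricing Problem

We recall the problem in Section 2.1, define formulations and trees in Section 2.2, and prove the upper bound in Section 2.3. Throughout, $\log$ has base 2.

### 2.1 Problem Formulation

A *network* is a directed graph with $m$ tolled arcs, some toll-free arcs, positive arc costs, and a set $K$ of commodities. Each commodity has an origin, a destination and at least one toll-free path between them.

Given tolls $T\ge0$, let $\tau^k(T)$ be the total toll on a cheapest path of commodity $k$, with ties broken in favor of the leader. For demands $\eta\in\mathbb R^K_{\ge0}$, the optimal revenue is
$$\mathrm{OPT}(\eta)=\max_{T\ge0}\ \eta\cdot\tau(T).$$

Let $\Gamma^k$ be the cost of a cheapest toll-free path of $k$, minus the cost of a cheapest path at zero tolls. Then $\tau^k(T)\le\Gamma^k$, which gives the classical bound $\mathrm{OPT}(\eta)\le\eta\cdot\Gamma$.

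### 2.2 Generalized Formulations and Search Trees

**Definition 1.** A *formulation of size at most $N$* for a network consists of:

- a set $\mathcal F\subseteq\mathbb R^N$ of feasible points;
- an affine map $Q$ from $\mathbb R^N$ to symmetric matrices of order at most $N$, with one diagonal entry equal to the constant 1, such that $Q(w)\succeq0$ on $\mathcal F$;
- an affine map $\rho:\mathbb R^N\to\mathbb R^K$ such that, for every $\eta\ge0$, the maximum of $\eta\cdot\rho(w)$ over $\mathcal F$ is attained and equals $\mathrm{OPT}(\eta)$.

The matrix $Q$ holds the convex constraints, and it is diagonal when these are linear. The set $\mathcal F$ may be restricted further by integrality, complementarity or any other conditions. We do not limit the coefficients, or the time spent on building the formulation.

**Example 2.** In the twelve formulations of [7], the demands occur only as the weights of the commodities in the objective. Path enumeration, preprocessing, the big-M constants and the hybrid assignment do not depend on them. All these models are therefore formulations in our sense. So are the bilinear models of [7], once a variable is added for the revenue of each commodity.

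A *bound* is an inequality $w_j\le b$ or $w_j\ge b$ with $b\in\mathbb R$. Its *slack* is $b-w_j$ or $w_j-b$, respectively.

**Definition 3.** A *search tree* is a rooted binary tree with a bound on each edge. For a node $v$, let $\mathcal F_v$ be the set of feasible points satisfying the bounds on the path to $v$. If $v$ has children $v'$ and $v''$, we require $\mathcal F_v=\mathcal F_{v'}\cup\mathcal F_{v''}$.

Given demands $\eta$ and a target $Z$, the *level-$r$ relaxation* of $v$ is the set of linear functionals $\mathcal L$ on real polynomials in $w$ such that:

1. $\mathcal L(1)=1$, and $\mathcal L(f)=0$ whenever $f$ vanishes on $\mathcal F_v$;
2. $\mathcal L(g\,u^\top Qu)\ge0$ and $\mathcal L\big((\eta\cdot\rho-Z)\,g\,u^\top Qu\big)\ge0$, for every vector $u$ of polynomials of degree at most $r$ and every product $g$ of at most $r$ slacks of bounds valid on $\mathcal F_v$.

The tree *refutes $Z$ at level $r$* if the relaxation of every leaf is empty.

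For $r\ge1$, the point $\mathcal L(w)$ satisfies the linear equations, convex constraints and bounds of the node, and it has objective value at least $Z$. Hence an ordinary branch-and-bound run whose final upper bound is below $Z$ refutes $Z$ at level 1.

The definition covers integer, spatial and complementarity branching. Level 2 contains the McCormick inequalities of each node, and higher levels contain the Sherali–Adams and Lasserre hierarchies. A fixed pool of cuts or branching directions can be added to the formulation.

**Theorem 4.** *Let $\delta=1/700$ and $0<\varepsilon\le1$. For infinitely many $m$, there is an acyclic network with $m$ tolled arcs, one destination and $m^{O(1/\varepsilon)}$ commodities that has the following property.*

*For every formulation of size at most $2^{m^\delta}$, there are positive integer demands $\eta$ such that no search tree with at most $2^{m^\delta}$ leaves refutes the target*
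$$m^{1-\varepsilon}\,\mathrm{OPT}(\eta)$$
*at any level $r\le m^\delta$. The costs and demands are integers with polynomially many bits.*

*The same holds with costs and demands at most $m^{O(1/\varepsilon)}$ if $m^{1-\varepsilon}$ is replaced by $(\log m)^{1-\varepsilon}$.*

The proof occupies Sections 3 to 6.

### 2.3 A Compact Formulation with a Nearly Optimal Gap

Take the linearized standard formulation (STD) of [7], and write $\rho^k$ for its revenue from one unit of commodity $k$. Add continuous variables $u_j\ge0$ for $j\in K$, with the constraints
$$\sum_{j\in K}u_j\le m,\qquad \rho^k\le\Gamma^k,\qquad \rho^k\le\sum_{j:\,\Gamma^j\le\Gamma^k}\Gamma^ju_j\qquad(k\in K).$$
The analysis below is the single-price argument of [2, 4].

**Theorem 5.** *These constraints are valid. The resulting linear relaxation has value at most $2m\ln(2m)\,\mathrm{OPT}(\eta)$. If the demands are positive integers, its value is also at most $2\ln(2m\|\eta\|_1)\,\mathrm{OPT}(\eta)$.*

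*Proof.* Consider a solution of (STD). Assign each tolled arc $a$ to a commodity $j$ with the smallest $\Gamma^j\ge T_a$, if there is one. Let $u_j$ count the arcs assigned to $j$. An arc used by $k$ has $T_a\le\Gamma^k$, so it is assigned to some $j$ with $T_a\le\Gamma^j\le\Gamma^k$. This proves validity.

Now give every tolled arc the same toll $y$. The cheapest cost of commodity $k$ is piecewise linear in $y$, and its slope $n_k(y)$ is the number of tolled arcs used. Every path is toll-free or contains a tolled arc, so $\int_0^b n_k(y)\,dy\ge\min(b,\Gamma^k)$. Moreover, for $K'\subseteq K$,
$$\sum_{k\in K'}\eta^kn_k(y)\le\min\big(m\,\eta(K'),\ \mathrm{OPT}(\eta)/y\big).$$

Let $b>0$ and $K'=\{k:\Gamma^k\ge b\}$. Integrating over $[0,b]$ and splitting at $b/(2m)$ gives
$$b\,\eta(K')\le\tfrac12\,b\,\eta(K')+\ln(2m)\,\mathrm{OPT}(\eta).$$
The relaxation has value at most $m\max_j\Gamma^j\eta(\{k:\Gamma^k\ge\Gamma^j\})$, so the first bound follows.

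For the second, take $K'=K$ and $b=\eta\cdot\Gamma\ge\max_k\Gamma^k$. Splitting at $b/(2m\|\eta\|_1)$ gives $b\le b/2+\ln(2m\|\eta\|_1)\,\mathrm{OPT}(\eta)$. ∎

## 3 A System of Constraints That Looks Satisfiable

Section 3.1 fixes the parameters, and Section 3.2 constructs the system. Section 3.3 gives a signed density under which more than half of its constraints appear to hold.

### 3.1 Parameters and Notation

Fix $\varepsilon$, and put $t=621$ and $\ell=t+\lceil2t/\varepsilon\rceil$. Let $\nu$ be an integer, always assumed large enough in terms of $\varepsilon$. Put $J=\nu^{153}$ for the first part of Theorem 4, and $J=\lfloor\log\nu\rfloor$ for the second. Let $p$ be a prime between $(6J)^{1/(\ell-t)}$ and twice this number. Define
$$n=\ell\nu,\qquad M=\nu^{155},\qquad d=\lfloor\sqrt\nu/8\rfloor,\qquad\Delta=np,$$
$$q=\Delta^{50},\qquad R=\Delta^d,\qquad\theta=\Delta^{-7d},\qquad s_0=\Delta^{-4}.$$
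Then $\ell\le p\le\nu$, $\ell\le d$ and $\nu\le\Delta\le\nu^3$.

Expectations over a product of copies of $\mathbb F_p$ are uniform. Write $\mathbf e(y)=\exp(2\pi\mathrm iy/p)$ and $\chi_\gamma(z)=\mathbf e(\langle\gamma,z\rangle)$. The *weight* $|\gamma|$ is the number of nonzero entries of $\gamma$. The *degree* of a function is the largest weight in its Fourier expansion. In $\mathbb F_p^n$, at most $\Delta^j$ vectors have weight at most $j$.

Let $E_U$ be the operator that averages over the coordinates in $U$. The *noise operator*
$$P_s=\prod_i\big((1-s)I+sE_{\{i\}}\big)$$
resamples each coordinate with probability $s$. It is self-adjoint and multiplies $\chi_\gamma$ by $(1-s)^{|\gamma|}$.

Let $\mathcal S$ be the cone of sums of squares of real functions of degree at most $d$ on $\mathbb F_p^n$. Every $E_U$ maps $\mathcal S$ into itself. Call $\Phi:\mathbb F_p^n\to\mathbb R$ *admissible* if $|\Phi|\le\Delta^{4d}$ and $\mathbb E[\Phi f]\ge0$ for all $f\in\mathcal S$. Noise operators preserve admissibility.

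### 3.2 Construction of the System

Let $\mathcal C\subseteq\mathbb F_p^\ell$ consist of the evaluations of the polynomials of degree less than $t$ at $\ell$ distinct points. Any $t$ coordinates of a random word of $\mathcal C$ are independent and uniform. Hence every nonzero word of $\mathcal C^\perp$ has weight at least $t+1$.

A *constraint* $c$ has an ordered scope $S_c$ of $\ell$ variables and a shift $h_c\in\mathbb F_p^\ell$. It accepts $z\in\mathbb F_p^n$ if $z_{S_c}\in h_c+\mathcal C$. Let $1_c$ be its indicator function.

For a family $\lambda=(\lambda_c)$ of words of $\mathcal C^\perp$, its *size* is the number of nonzero words. Let $\partial\lambda\in\mathbb F_p^n$ be the sum of these words, each placed on its scope.

**Lemma 6.** *There is a system of $M$ constraints such that:*

1. *$F(z):=\sum_c1_c(z)\le M/J$ for every $z$;*
2. *each variable lies in at most $2M/\nu$ scopes;*
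3. *if $\lambda$ has size $j\le\sqrt\nu$, then $|\partial\lambda|\ge j$.*

*Proof.* Divide the variables into $\ell$ groups of size $\nu$. Each constraint picks one variable from each group and a shift, all independently and uniformly.

For fixed $z$, the value $F(z)$ is binomial with mean $Mp^{t-\ell}\le M/(6J)$. By Chernoff's bound, it exceeds $M/J$ with probability at most $2^{-M/J}\le2^{-\nu^2}$. A union bound over the $p^n$ points gives the first property with probability $1-o(1)$. The second follows from Chernoff's bound in the same way.

Reveal the picks of $j\le\sqrt\nu$ given constraints one at a time. Each pick repeats an earlier variable with conditional probability at most $\nu^{-1/2}$. The probability that some such set has more than $tj/2$ repeats is therefore at most
$$\sum_{j\ge1}\big(M2^\ell\nu^{-t/4}\big)^j=\sum_{j\ge1}\big(2^\ell\nu^{-1/4}\big)^j=o(1).$$
With at most $tj/2$ repeats, at most $tj$ picks fall on shared variables. The $j$ nonzero words of $\lambda$ have at least $(t+1)j$ nonzero entries in total. At least $j$ of these entries lie on unshared variables and survive in $\partial\lambda$. ∎

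Fix such a system and put $G=F/M-1/2$. This function is negative everywhere.

### 3.3 A Signed Density

The first step of the next proof is the construction of Grigoriev, Schoenebeck and Tulsiani [13, 23, 24]. The other steps give it a positive margin and make it tolerate noise.

**Lemma 7.** *There is a function $D:\mathbb F_p^n\to\mathbb R$ such that, for each $H\in\{1,G\}$,*
$$HD=P_{s_0}\Phi_H+\theta$$
*with $\Phi_H$ admissible.*

*Proof.* **Step 1: a functional that satisfies every constraint.** Call $\gamma$ *derivable* if $|\gamma|\le4d$ and $\gamma=\partial\lambda$ for some $\lambda$ of size at most $\sqrt\nu$. By Lemma 6, this $\lambda$ has size at most $4d$. The sum or difference of two such families has size at most $8d\le\sqrt\nu$. It follows that $\lambda$ is unique, and that a sum or difference of two derivable vectors is derivable whenever its weight is at most $4d$.

Define a linear functional by $L_0(\chi_\gamma)=\mathbf e(\sum_c\langle\lambda_c,h_c\rangle)$ if $\gamma$ is derivable, and $L_0(\chi_\gamma)=0$ otherwise. It is real on real functions, and $L_0(1)=1$.

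On vectors of weight at most $2d$, derivability of $\gamma-\gamma'$ is an equivalence relation. Within a class with representative $\gamma_0$,
$$L_0(\chi_{\gamma-\gamma'})=L_0(\chi_{\gamma-\gamma_0})\,\overline{L_0(\chi_{\gamma'-\gamma_0})}.$$
Thus $L_0(|v|^2)\ge0$ for every complex function $v$ of degree at most $2d$.

The function $1_c$ is the average of the functions $\mathbf e(\langle\lambda_c,z_{S_c}-h_c\rangle)$ over $\lambda_c\in\mathcal C^\perp$. For $|\gamma|\le2d$, multiplying $\chi_\gamma$ by one of them does not change its value under $L_0$. Hence $L_0(1_cf)=L_0(f)$ when $f$ has degree at most $2d$.

**Step 2: strict positivity.** Put $\beta=\Delta^{-2}$, $L_U=L_0\circ E_U$ and
$$L=\sum_{U\subseteq[n]}\beta^{|U|}L_U.$$
Each $L_U$ is nonnegative on $\mathcal S$. We claim that, for $f\in\mathcal S$,
$$L_U(f)\le\Delta^d\,\mathbb Ef,\qquad L(f)\ge\Delta^{-6d}\,\mathbb Ef.\tag{1}$$

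It suffices to consider $f=u^2$. The first inequality follows from $L_U(u^2)\le(\sum_\gamma|\hat u(\gamma)|)^2$ and Cauchy–Schwarz.

For the second, choose $\gamma$ maximizing $(3\Delta)^{|\gamma|}|\hat u(\gamma)|$ among the vectors of weight at most $d$. Let $U$ be its support, and put $v=E_U(u\overline{\chi_\gamma})$. The constant coefficient of $v$ is $\hat u(\gamma)$. At weight $j\ge1$, it has at most $\Delta^j$ coefficients, each of modulus at most $(3\Delta)^{-j}|\hat u(\gamma)|$. Thus $|L_0(v)|\ge|\hat u(\gamma)|/2$. Parseval's identity in the coordinates of $U$, followed by Cauchy–Schwarz for $L_0$, gives
$$L_U(u^2)\ge L_0(|v|^2)\ge\tfrac14|\hat u(\gamma)|^2\ge\tfrac14(3\Delta)^{-2d}\Delta^{-d}\,\mathbb Eu^2.$$
Multiplying by $\beta^{|U|}\ge\Delta^{-2d}$ proves (1).

**Step 3: the objective.** Let $f\in\mathcal S$. Both $1_cf$ and $(1-1_c)f$ are sums of squares of functions of degree at most $2d$. Hence $0\le L_U(1_cf)\le L_U(f)$, with equality on the right if $S_c$ misses $U$.

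It follows that $|L_U(Gf)|\le L_U(f)/2$. If $|U|\le\nu/8$, at most $M/4$ scopes meet $U$, so $L_U(Gf)\ge L_U(f)/4$. By (1), the larger sets contribute at most
$$\sum_{j>\nu/8}(n\beta)^j\Delta^d\,\mathbb Ef\le2\Delta^{7d-\nu/8}L(f)\le L(f)/8$$
to $L(f)$. Consequently,
$$L(f)/8\le L(Hf)\le L(f)\qquad(H\in\{1,G\},\ f\in\mathcal S).\tag{2}$$

**Step 4: inverting the noise.** For $f\in\mathcal S$,
$$L(E_Uf)=\Big(\frac{1+\beta}\beta\Big)^{|U|}\sum_{U'\supseteq U}\beta^{|U'|}L_{U'}(f)\le(2/\beta)^{|U|}L(f).$$
Let $V=\prod_i(I-s_0E_{\{i\}})=\sum_U(-s_0)^{|U|}E_U$. By (1) and (2),
$$L(H\cdot Vf)\ge\Big(\tfrac18-\big[(1+2s_0/\beta)^n-1\big]\Big)L(f)\ge\tfrac1{16}L(f)\ge\theta\,\mathbb Ef.\tag{3}$$

Let $D_0$ be the real function of degree at most $3d$ such that $\mathbb E[D_0f]=L(f)$ for all $f$ of degree at most $3d$. Its Fourier coefficients have modulus at most $(1+\beta)^n\le2$, so $|D_0|\le2\Delta^{3d}$.

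Put $\Phi_H=V(HD_0)-\theta$. Then $|\Phi_H|\le2(1+s_0)^n\Delta^{3d}+\theta\le\Delta^{4d}$. The operator $V$ is self-adjoint and $H\cdot Vf$ has degree at most $3d$, so (3) shows that $\Phi_H$ is admissible. Finally, $P_{s_0}V=(1-s_0)^nI$, and $D=(1-s_0)^nD_0$ has the required property. ∎

## 4 Signed Measures for Arbitrary Formulations

We now hide the system among many copies of its variables. Let
$$X=\mathbb F_p^{[n]\times[q]}.$$
A *selection* $\alpha\in[q]^n$ picks one copy of each variable, and we write $x_\alpha=(x_{i,\alpha_i})_{i\in[n]}$. In Section 6, the formulation will be fixed first, and $\alpha$ will be encoded in the demands.

Sections 4.1 and 4.2 treat bounded matrix functions on $X$. They follow the plan of Lee et al. [18]: pass to squares of low degree, then select coordinates at random. The bounds without branching that follow from these two sections are of the kind already obtained in [15, 19], and we claim no priority for them. Section 4.3 removes the boundedness assumption and the error term.

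### 4.1 Decomposition into Squares

Define $s$ by $(1-s)^{\Delta^2}=1-s_0$, and write $P=P_s$. Then $P^{\Delta^2}=P_{s_0}$ and $s\ge s_0/\Delta^2=\Delta^{-6}$. Operators act entrywise on matrix functions. In this section, all matrices are real, symmetric and of order at most $R$.

**Lemma 8.** *If $0\preceq B(x)\preceq I$ on $X$, then*
$$P_{s_0}B=\sum_{j=1}^{\Delta^2}P^{\Delta^2-j}\big[(PC_j)^2\big]+B_*$$
*for matrix functions with $0\preceq C_j\preceq I$, $B_*\succeq0$ and $\mathbb E\operatorname{Tr}B_*\le\Delta^{-20d}$.*

*Proof.* Write $\operatorname{mass}(B)=\mathbb E\operatorname{Tr}B$ and $\operatorname{ent}(B)=\mathbb E\operatorname{Tr}(B\ln B)$. Jensen's inequality, applied to the eigenvalues, gives
$$-\operatorname{mass}(B)\ln\frac R{\operatorname{mass}(B)}\le\operatorname{ent}(B)\le0.\tag{4}$$

Let $C=B^{1/2}$ and $B'=PB-(PC)^2$. Let $x$ be uniform, and let $x'$ be obtained from it by the noise $P$. Then
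$$B'(x)=\mathbb E\big[(C(x')-PC(x))^2\mid x\big],$$
so $0\preceq B'\preceq PB\preceq I$.

The scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ follows from $\ln y\ge1-1/y$ at $y=\sqrt{a/b}$. Apply it to each eigenvalue $a$ of $B(x')$ and each eigenvalue $b$ of $PB(x)$, weighted by the squared inner product of the two eigenvectors. The range of $PB(x)$ contains that of $B(x')$, so pairs with $a>0=b$ have weight zero. Summing and taking expectations gives
$$\operatorname{ent}(B)-\operatorname{ent}(PB)\ge\mathbb E\big\|C(x')-(PB(x))^{1/2}\big\|_F^2\ge\operatorname{mass}(B').\tag{5}$$
The last step holds because the conditional mean minimizes the mean squared error.

Set $B_0=B$, and perform the following step for $j=1,\dots,\Delta^2$.

- If $\operatorname{mass}(B_{j-1}')\le\frac12\operatorname{mass}(B_{j-1})$, set $C_j=B_{j-1}^{1/2}$ and $B_j=B_{j-1}'$.
- Otherwise, set $C_j=0$ and $B_j=PB_{j-1}$.

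In both cases, $PB_{j-1}=(PC_j)^2+B_j$. This gives the decomposition with $B_*=B_{\Delta^2}$.

Suppose that the final mass exceeds $\Delta^{-20d}$. The mass starts at most at $\Delta^d$ and never increases, so there are at most $21d\log\Delta$ steps of the first kind. A step of the second kind keeps the mass and, by (5), lowers $\operatorname{ent}$ by at least half the mass. By (4), at most $42d\ln\Delta$ such steps can be consecutive. There are thus $O(d^2\log^2\Delta)$ steps in total. Since $d^2\le\Delta$, this is less than $\Delta^2$, a contradiction. ∎

### 4.2 Random Selection

**Lemma 9.** *Let $\Phi$ be admissible, and let $0\preceq B(x)\preceq I$ on $X$. There are numbers $e_\alpha\ge0$ with $\mathbb E_\alpha e_\alpha\le2\Delta^{-16d}$ such that*
$$\mathbb E_x\big[(P_{s_0}\Phi)(x_\alpha)\,B(x)\big]\succeq-e_\alpha I.$$

*Proof.* By self-adjointness and Lemma 8, the left side equals
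$$\sum_j\mathbb E_x\big[\Psi_j(x_\alpha)(PC_j(x))^2\big]+\mathbb E_x\big[\Phi(x_\alpha)B_*(x)\big],$$
where each $\Psi_j=P^{\Delta^2-j}\Phi$ is admissible. The last term has operator norm at most $\Delta^{-16d}$.

Write $\|C\|^2=\mathbb E\|C(x)\|_F^2$, so that $\|C_j\|^2\le R$. Split $PC_j=C^{\rm low}+C^{\rm high}$, where $C^{\rm low}$ keeps the frequencies with at most $d$ nonzero entries on the coordinates selected by $\alpha$. Both parts are real.

Let $u$ be a unit vector. Once the unselected coordinates are fixed, $|C^{\rm low}(x)u|^2$ belongs to $\mathcal S$ as a function of $x_\alpha$. Its pairing with $\Psi_j$ is therefore nonnegative. By Cauchy–Schwarz,
$$\mathbb E_x\big[\Psi_j(x_\alpha)\,|PC_j(x)u|^2\big]\ge-2\Delta^{4d}\sqrt R\,\|C^{\rm high}\|.$$
The right side does not depend on $u$.

A random selection contains at least $d$ coordinates of the support of $\gamma$ with probability at most $\binom{|\gamma|}dq^{-d}$. Moreover,
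$$(1-s)^{2|\gamma|}\binom{|\gamma|}dq^{-d}\le e^{-s|\gamma|}\frac{(s|\gamma|)^d}{d!}(sq)^{-d}\le\Delta^{-44d}.$$
By Parseval's identity, $\mathbb E_\alpha\|C^{\rm high}\|\le\sqrt R\,\Delta^{-22d}$. The expected total error of the $\Delta^2$ terms is at most $2\Delta^{2-17d}\le\Delta^{-16d}$. ∎

### 4.3 Scaling

The coefficients of a formulation can be arbitrarily large. We handle this by reweighting $X$, using a variant of Forster's scaling [12].

**Lemma 10.** *Let $B(x)\succeq0$ on $X$. There are a selection $\alpha$, a set $X'\subseteq X$ with $|X\setminus X'|\le|X|/R$, and a signed measure $\mu$ supported on $X'$ such that*
$$\sum_x\mu(x)\,H(x_\alpha)\,u^\top B(x)u>0$$
*for both $H\in\{1,G\}$ and for every vector $u$ such that $u^\top Bu$ is not identically zero on $X'$.*

*Proof.* Start with $X'=X$. While some $u^\top Bu$ has a nonempty support in $X'$ with fewer than $|X|/R^2$ elements, delete this support. Each deletion enlarges the common kernel of the matrices $B(x)$, $x\in X'$. Hence there are at most $R$ deletions, and $|X\setminus X'|\le|X|/R$.

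Set $B=0$ outside $X'$, and restrict it to the orthogonal complement of the common kernel. We may assume that this space is nonzero. For every unit vector $u$, the $\lceil|X|/R^2\rceil$-th largest value of $u^\top B(x)u$ is now positive. By compactness, it is at least some $c>0$ independent of $u$.

Put $\kappa=1/(2R^3)$. For positive definite $W$, consider
$$\varphi(W)=\mathbb E\ln\big(1+\operatorname{Tr}WB(x)\big)-\kappa\ln\det W.$$
Let $a$ and $b$ be the largest and smallest eigenvalues of $W$, and write $\ln^+=\max(\ln,0)$. Then
$$\varphi(W)\ge R^{-2}\ln(1+ca)-\tfrac12R^{-2}\ln^+a+\kappa\ln^+(1/b).$$
This tends to infinity when $a\to\infty$ or $b\to0$. Hence $\varphi$ has a minimizer $W$.

Let $\omega(x)=1/(1+\operatorname{Tr}WB(x))$. Stationarity gives $\mathbb E[\omega B]=\kappa W^{-1}$. The function $\tilde B=\omega W^{1/2}BW^{1/2}$ therefore satisfies
$$0\preceq\tilde B\preceq I,\qquad\mathbb E\tilde B=\kappa I.$$

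Apply Lemma 9 to $\tilde B$ with the two functions $\Phi_H$ of Lemma 7. The two errors have expected sum at most $4\Delta^{-16d}<\theta\kappa$, so both are below $\theta\kappa$ for some $\alpha$. For this selection,
$$\mathbb E_x\big[H(x_\alpha)D(x_\alpha)\tilde B(x)\big]=\mathbb E_x\big[(P_{s_0}\Phi_H)(x_\alpha)\tilde B(x)\big]+\theta\kappa I\succ0.$$
The measure $\mu(x)=\omega(x)D(x_\alpha)$ on $X'$ has the required property. ∎

## 5 Search Trees

Lemma 10 must be applied before the tree is known, because the tree depends on $\alpha$. We cannot apply it to all possible leaves: a leaf can be very deep, and its bounds are arbitrary real numbers. We use a much smaller family of sets defined by quantiles. The rule of following the smaller subtree comes from lower bounds for tree-like resolution [20].

**Theorem 11.** *Consider a formulation of size at most $N$ and points $w(x)\in\mathcal F$ for $x\in X$. Suppose that every selection $\alpha$ has demands $\eta_\alpha$, a target $Z_\alpha$ and a constant $c_\alpha>0$ with*
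$$\eta_\alpha\cdot\rho(w(x))-Z_\alpha=c_\alpha G(x_\alpha)\qquad(x\in X).\tag{6}$$
*If $(8N^2)^{\log N+2r+2}\le R$, then there is a selection $\alpha$ for which no search tree with at most $N$ leaves refutes $Z_\alpha$ at level $r$.*

*Proof.* **Cells.** Put $\Lambda=8N^2$, and let $Y\subseteq X$ be nonempty. For each variable $w_j$, the *upper tail* of $Y$ consists of the $\lceil|Y|/\Lambda\rceil$ elements with the largest values $w_j(x)$. The *lower tail* is defined likewise, and ties are broken by a fixed order. The *core* of $Y$ is what remains after removing all $2N$ tails. If $|Y|\ge\Lambda$, each tail has at most $2|Y|/\Lambda$ elements, so the core has at least $(1-\frac1{2N})|Y|$.

A *cell* is a set obtained from $X$ in at most $N$ steps. Each step passes to the core or to a tail, and at most $\log N$ steps pass to a tail. We have $(1-\frac1{2N})^N\ge\frac12$ and $|X|=p^{nq}\ge R^2$. By induction on the steps, every cell satisfies
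$$|Y|\ge\frac{|X|}{2\Lambda^{\log N}}>\frac{|X|}R\ge\Lambda.\tag{7}$$
A cell is determined by the number of steps and by the positions and types of its tail steps. There are thus at most $(N+1)(2N^2+1)^{\log N}\le\Lambda^{\log N+1}$ cells.

**The measure.** The *tight slacks* of a cell $Y$ are the $2N$ functions $w_j-\min_Yw_j$ and $\max_Yw_j-w_j$. Let $\mathbf m(w)$ be the vector of all monomials of degree at most $r$. Let $B(x)$ be block diagonal, with one block
$$1_Y(x)\cdot\big(g\cdot\mathbf m\mathbf m^\top\otimes Q\big)(w(x))$$
for each cell $Y$ and each product $g$ of at most $r$ tight slacks of $Y$. Then $B(x)\succeq0$, and its order is at most
$$\Lambda^{\log N+1}(2N+1)^r(N+1)^rN\le R.$$
Take $\alpha$, $X'$ and $\mu$ from Lemma 10. They do not depend on any tree.

**A leaf that contains a cell.** Consider a search tree with at most $N$ leaves. We walk down from the root, keeping a cell $Y$ with $w(Y)\subseteq\mathcal F_v$ at the current node $v$. Initially $Y=X$.

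At an internal node, take a child with at most half of the leaves below $v$. By symmetry, suppose that its bound is $w_j\ge b$. If the whole upper tail of $Y$ for $w_j$ satisfies this bound, move to this child and replace $Y$ by the tail.

Otherwise, some element of the tail has $w_j<b$, and hence so does every element of the core. By Definition 3, the points of the core belong to the other child. Move there and replace $Y$ by its core.

The walk has fewer than $N$ steps, and at most $\log N$ of them are tail steps. It therefore ends at a leaf $v$ with a cell $Y$ such that $w(Y)\subseteq\mathcal F_v$.

**The relaxation of this leaf.** By (7), $Y$ meets $X'$. Since $1_Y$ is a diagonal entry of $B$, Lemma 10 gives $\mu(Y)>0$. Define
$$\mathcal L(f)=\frac1{\mu(Y)}\sum_{x\in Y}\mu(x)f(w(x)).$$
Condition 1 of Definition 3 holds because $w(Y)\subseteq\mathcal F_v$.

The slack of a bound valid on $\mathcal F_v$ is a tight slack of $Y$ plus a nonnegative constant. It therefore suffices to check condition 2 when $g$ is a product of tight slacks. In this case, $1_Y\,g\,u^\top Qu$ is the quadratic form of $B(x)$ at a fixed vector, made of the coefficients of $u$. The two inequalities follow from Lemma 10 and (6). The relaxation of $v$ is nonempty. ∎

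## 6 The Hard Networks

Section 6.1 constructs a network in which the tolls encode a point of $X$. Section 6.2 encodes a selection in the demands, and Section 6.3 proves Theorem 4. Geometrically increasing budgets with decreasing demands are a standard device in pricing reductions [3].

### 6.1 Construction

Number the coordinates of $X$ from $1$ to $nq$. The network has a chain of nodes $v_0,\dots,v_{nq}$, and $v_{nq}$ is the common destination.

For each coordinate $i$ and each value $\zeta\in\mathbb F_p$, add a node $b_{i,\zeta}$, a toll-free arc $(v_{i-1},b_{i,\zeta})$ and a tolled arc $(b_{i,\zeta},v_i)$. These $p$ tolled arcs form *layer $i$*. For each $j\in[J]$, add a node $g_j$ and a tolled arc $(g_j,v_0)$. Thus
$$m=nqp+J=\Delta^{51}+J.$$

A *pattern* $\xi$ assigns values to exactly $\ell$ coordinates. A point $x\in X$ *matches* $\xi$ if it agrees with all these values. Each commodity has its own origin and a direct toll-free arc to the destination, whose cost is called its *budget*. There are two kinds of commodities.

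- The *guard* has budget 1. Its origin has a toll-free arc to $v_0$.
- For each pattern $\xi$ and each $j\in[J]$, commodity $(\xi,j)$ has budget $2^j$. Its origin has a toll-free arc to $g_j$. It also has one to each $b_{i,\zeta}$ such that $\xi$ assigns to $i$ a value different from $\zeta$.

We have $|K|\le1+m^{\ell+1}$. All arcs other than the direct arcs have cost zero. To obtain positive costs, number the nodes in topological order, and add to each arc the number of its head minus that of its tail. This adds the same amount to all paths of a commodity, so we ignore it below.

For $x\in X$, define a vector $\bar\tau(x)\in\mathbb R^K$. Its guard entry is 1. Its entry for $(\xi,j)$ is $2^j$ if $x$ matches $\xi$, and 1 otherwise. For tolls $T$, let $x(T)\in X$ choose a cheapest arc in each layer.

**Lemma 12.** *The network has the following properties.*

1. *If $x(T)$ does not match $\xi$, there is a number $\pi\ge0$, independent of $j$, such that $(\xi,j)$ pays $\pi$ if $\pi\le2^j$, and pays nothing otherwise.*
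2. *For every formulation and every $x\in X$, some $w(x)\in\mathcal F$ satisfies $\rho(w(x))=\bar\tau(x)$.*

*Proof.* A commodity pays the smallest total toll among its paths other than the direct arc, provided that this amount is within its budget. Otherwise it pays nothing.

Let $\sigma$ be the sum of the smallest tolls of the layers. For the guard, the smallest total is $\sigma$. For $(\xi,j)$, it is $\min(T_{(g_j,v_0)}+\sigma,\pi)$, where $\pi$ is the smallest total over the paths that enter the chain directly at a node $b_{i,\zeta}$. The number $\pi$ does not depend on $j$. If $x(T)$ does not match $\xi$, one of these paths follows a final segment of the cheapest route through the chain, so $\pi\le\sigma$. This proves the first property.

If the guard pays a positive amount, then $\sigma\le1$, and hence $\tau(T)\le\bar\tau(x(T))$ in every entry.

Conversely, each $\bar\tau(x)$ is attained. Put toll 0 on the layer arcs chosen by $x$, except for toll 1 in the last layer. Put toll $2^J$ on all other layer arcs, and toll $2^j-1$ on $(g_j,v_0)$.

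Suppose that the demand of the guard exceeds $2^J$ times the sum of the other demands. Then optimal tolls make the guard pay a positive amount, so
$$\mathrm{OPT}(\eta)=\max_{x'\in X}\eta\cdot\bar\tau(x').$$

Now fix $x$. Give demand 1 to the commodities whose patterns it matches, a sufficiently small positive demand to the other pairs $(\xi,j)$, and a large demand as above to the guard. Every $x'\ne x$ fails to match some pattern that $x$ matches, so $x$ is the unique maximizer. All these inequalities are strict. Hence $\mathrm{OPT}(\eta')=\eta'\cdot\bar\tau(x)$ for all $\eta'$ near $\eta$.

Let $w\in\mathcal F$ be optimal for $\eta$. Then $\eta'\cdot\rho(w)\le\eta'\cdot\bar\tau(x)$ near $\eta$, with equality at $\eta$. This forces $\rho(w)=\bar\tau(x)$. ∎

### 6.2 Demands

Fix a selection $\alpha$. For each constraint $c$ and each of its $p^t$ accepted words, list the pattern that writes this word on the coordinates $(i,\alpha_i)$, $i\in S_c$. The list has $Mp^t$ entries, and a point $x$ matches exactly $F(x_\alpha)$ of them.

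To define $\eta_\alpha$, start with demand 1 for every commodity. Then, for each entry $\xi$ of the list and each $j\in[J]$, add $|K|2^{J-j}$ to the demand of $(\xi,j)$.

**Lemma 13.** *There is a target $Z_\alpha$ such that (6) holds for the points $w(x)$ of Lemma 12, and*
$$Z_\alpha\ge\frac J{16p^t}\,\mathrm{OPT}(\eta_\alpha).$$

*Proof.* Every point of $X$ matches the same number of patterns in total. The initial unit demands therefore contribute a constant, and
$$\eta_\alpha\cdot\bar\tau(x)=c_0+c_1F(x_\alpha),$$
where $c_0\ge0$ and
$$c_1=|K|\sum_{j=1}^J2^{J-j}(2^j-1)\ge|K|2^J\,J/2.$$
Put $Z_\alpha=c_0+c_1M/2$. Then (6) holds with $c_\alpha=c_1M$, and $Z_\alpha\ge|K|2^JJM/4$.

Now take arbitrary tolls $T$, and measure revenue in units of $|K|2^J$. The initial demands yield at most 1. Each entry of the list matched by $x(T)$ yields at most $J$, and there are at most $M/J$ such entries by Lemma 6. By Lemma 12, each other entry yields at most
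$$\sum_{j:\,2^j\ge\pi}2^{-j}\pi\le2.$$
The total is at most $1+M+2Mp^t\le4Mp^t$. Thus $\mathrm{OPT}(\eta_\alpha)\le4|K|2^JMp^t$, which gives the stated ratio. ∎

### 6.3 Proof of Theorem 4

For both choices of $J$, we have $\nu^{51}\le m\le2\nu^{153}$. Put $N=\lfloor2^{m^\delta}\rfloor$ and $r=\lfloor m^\delta\rfloor$. Since $306/700<1/2$,
$$(\log N+2r+2)\log(8N^2)\le25m^{2\delta}\le d\le\log R.$$

By Lemmas 12 and 13, Theorem 11 applies to every formulation of size at most $N$. It gives a selection $\alpha$ for which no tree with at most $N$ leaves refutes $Z_\alpha$ at level $r$. Lowering the target or the level only enlarges the relaxations, so the same holds for every smaller target and level.

The choice of $p$ gives $p^t\le2^t(6J)^{\varepsilon/2}$. Hence
$$Z_\alpha/\mathrm{OPT}(\eta_\alpha)=\Omega(J^{1-\varepsilon/2}).$$

If $J=\nu^{153}$, then $J\ge m/2$, and this ratio exceeds $m^{1-\varepsilon}$ for large $\nu$. If $J=\lfloor\log\nu\rfloor$, then $J=\Theta(\log m)$, and it exceeds $(\log m)^{1-\varepsilon}$.

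In both cases, the costs and demands are positive integers at most $2^Jm^{O(1/\varepsilon)}$. We have $J\le m$ in the first case and $2^J\le m$ in the second. ∎

## 7 Conclusion

We have determined, up to an arbitrarily small loss in the exponent, the worst-case gap that reformulation and branching can guarantee for the NPP. A compact linear relaxation already attains it. Extending the catalog with new variables, semidefinite constraints or stronger preprocessing cannot substantially improve it below size $2^{m^\delta}$. Theorem 11 uses the pricing structure only through identity (6), so it applies to any problem whose objectives can encode the selections.

The result is asymptotic, and we have not optimized $\delta$. It does not cover formulations whose constraints depend on the demands, learned conflict clauses, or demand-dependent Gomory cuts and general split disjunctions. Moreover, our networks are not planar, and their commodities have exponentially many bilevel feasible paths. Determining the best gap for planar networks, or as a function of the number of bilevel feasible paths, remains open.
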